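\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[left=2.0cm,right=2.0cm,top=2.0cm,bottom=2.0cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newenvironment{proof}{{\noindent \it Proof.} }{\hfill $\square$ \par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\hs}{\hat\sigma}

\begin{document}
\title{McNamara's Switching Line Is Optimal for Every L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider a controller who switches between two pairs of drift and positive scale coefficients, acting on a common noise, to maximize the probability of ending above a given level. For Brownian noise it is known to be optimal to use the larger scale below a certain straight line and the smaller scale above it. We prove that the same line is optimal for every L\'evy noise, with the state equation understood in the weak sense. In discrete time it is optimal for every exchangeable sequence. The value equals the success probability of a prophet who sees the whole noise path but may switch only once, from the larger scale to the smaller. The proof rests on a rearrangement of the increments. Finally, we show in discrete time that this independence of the noise law fails for three options, for monotone rewards other than a single step, and for gains that are not proportional.

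\section{Introduction}

Fix $\mu_1,\mu_2\in\bR$ and $\sigma_1>\sigma_2>0$, and consider the controlled process
\begin{equation}\label{state}
\dd X^\sigma_t=\mu(\sigma_t)\,\dd t+\sigma_t\,\dd Z_t,\qquad X_0^\sigma=x,
\end{equation}
where $\sigma_t\in\{\sigma_1,\sigma_2\}$ and $\mu(\sigma_i)=\mu_i$. The goal is to maximize $\bP(X^\sigma_T\ge a)$. In foraging theory this is the probability that an animal choosing between two kinds of prey has enough reserves at dusk. When $Z$ is a Brownian motion, McNamara \cite{McNamara} proved that the following rule is optimal:
\begin{equation}\label{rule}
\text{use $\sigma_1$ if $X_t\le a+\alpha(T-t)$ and $\sigma_2$ otherwise, where }\ \alpha=\frac{\mu_1\sigma_2-\mu_2\sigma_1}{\sigma_1-\sigma_2}.
\end{equation}
Chen, Wu and Zhou \cite{CWZ} found the transition density of the resulting diffusion and expressed the value function as an integral of that density.

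It is unusual for a finite horizon problem to have an exactly straight free boundary, and one may suspect an accident of the Gaussian kernel. Moreover, food arrives in lumps, and a forager hardly knows their distribution. We therefore ask how the rule \eqref{rule} has to change when the noise is not Brownian.

The structural results that we know for such problems concern Brownian noise or a Brownian limit. McNamara \cite{McNamara2} treated control of the variance alone, which leads to the oscillating Brownian motion of Keilson and Wellner \cite{Keilson}. Chen, Epstein and Zhang \cite{CEZ} showed that a rule of the same form is asymptotically optimal, in the central limit regime, for a bandit problem with loss aversion. More recently, Miao \cite{Miao} obtained ordered switching curves for diffusions with finitely many actions and a class of uniformly convex terminal costs.

Processes that change their dynamics at a prescribed level have also been studied without optimization. Kemperman \cite{Kemperman} analyzed oscillating random walks by the Wiener--Hopf method; see Vysotsky \cite{Vysotsky} for recent work. In continuous time, see Ji, Li and Zhou \cite{JLZ} for diffusions with several thresholds, Kyprianou and Loeffen \cite{KL} and Zhou and Wu \cite{ZW} for refracted L\'evy processes, and Imkeller and Willrich \cite{IW} for weak solutions of L\'evy driven equations with discontinuous coefficients.

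In this paper we show that the rule does not have to change at all. For every L\'evy process $Z$, with no assumption on moments, symmetry or jumps, the rule \eqref{rule} is optimal and the value function is
\begin{equation}\label{prophet}
V(x)=\bP(\overline X_T\ge a),\qquad
\overline X_T:=x+\sup_{0\le\tau\le T}\big\{\mu_1\tau+\sigma_1Z_\tau+\mu_2(T-\tau)+\sigma_2(Z_T-Z_\tau)\big\}.
\end{equation}
Here the feedback equation is solved in the weak sense. Formula \eqref{prophet} says that unlimited switching without foresight is worth exactly as much as one switch, from $\sigma_1$ to $\sigma_2$, with complete foresight. We have not found this identity in the literature even for Brownian motion.

Independence of the increments is not essential either. In discrete time the rule is exactly optimal for every exchangeable sequence. For example, a gambler who bets one of two stakes on each card of a shuffled deck, and only wants to finish ahead, gains nothing by counting cards. In continuous time, \eqref{prophet} holds for semimartingales with exchangeable increments, except possibly for countably many $x$.

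Our approach does not use the Bellman equation. We move the increments played at scale $\sigma_1$ to the front of the sequence and the others, in reverse order, to the back. This preserves the law and turns any strategy into a single switch. A rearrangement of this kind, governed by the sign of the partial sums, proves Sparre Andersen's equivalence principle in Feller \cite[Section XII.8]{Feller}; see also Bertoin \cite{Bertoin93}. The invariance of the law is a case of the predictable sampling theorem of Kallenberg \cite{Kallenberg}. The new step is that, after the rearrangement, the rule \eqref{rule} becomes a deterministic search which finds a successful switching time whenever there is one.

The paper is organized as follows. Section 2 collects notation and tools. Section 3 gives the law of the controlled walk in discrete time, and Section 4 passes to continuous time. Section 5 contains explicit examples. In Section 6 we solve the control problem and show that three features of the model cannot be dropped.

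\section{Preliminaries}

Let $(\Omega,\mathcal F,\bF,\bP)$ be a filtered probability space, with $\bF=(\mathcal F_t)$ satisfying the usual conditions. Put
\[
\hs(z):=\sigma_1\one_{\{z\le0\}}+\sigma_2\one_{\{z>0\}},\qquad
\chi(z):=\frac{\sigma_1}{\sigma_2}\,z\one_{\{z\le0\}}+\frac{\sigma_2}{\sigma_1}\,z\one_{\{z>0\}}.
\]
We write $U\lst U'$ if $\bP(U>z)\le\bP(U'>z)$ for all $z$. This order is preserved by convergence in law. Since $\chi$ preserves signs,
\begin{equation}\label{signs}
\chi(W)\lst Y\lst W\quad\Longrightarrow\quad \bP(Y>0)=\bP(W>0)\ \text{ and }\ \bP(Y\ge0)=\bP(W\ge0).
\end{equation}

Let $(\mathcal G_j)_{0\le j\le n}$ be a filtration. An adapted real sequence $\eta=(\eta_1,\dots,\eta_n)$ is \emph{$(\mathcal G_j)$-exchangeable} if, for each $j<n$, the conditional law of $(\eta_{j+1},\dots,\eta_n)$ given $\mathcal G_j$ is invariant under permutations. Every exchangeable sequence has this property in its own filtration. A \emph{strategy} is a sequence $c=(c_1,\dots,c_n)$ in which $c_j\in\{\sigma_1,\sigma_2\}$ is $\mathcal G_{j-1}$-measurable.

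Given a strategy, take a row of $n$ empty cells. For $j=1,\dots,n$ in turn, put $\eta_j$ in the leftmost empty cell if $c_j=\sigma_1$, and in the rightmost empty cell if $c_j=\sigma_2$. Denote the resulting vector by $\eta^c$. The next lemma is a special case of the result in \cite{Kallenberg}, and we include its short proof.

\begin{lemma}\label{rearr}
If $\eta$ is $(\mathcal G_j)$-exchangeable, then $\eta^c$ has the law of $\eta$ for every strategy $c$.
\end{lemma}
\begin{proof}
Let $\eta^{(j)}$ be obtained by placing $\eta_1,\dots,\eta_j$ as above and writing $\eta_{j+1},\dots,\eta_n$ in their natural order in the remaining cells. Then $\eta^{(0)}=\eta$ and $\eta^{(n)}=\eta^c$. On $\{c_j=\sigma_1\}$ we have $\eta^{(j)}=\eta^{(j-1)}$. On $\{c_j=\sigma_2\}$ we pass from $\eta^{(j-1)}$ to $\eta^{(j)}$ by replacing the block $(\eta_j,\dots,\eta_n)$ with $(\eta_{j+1},\dots,\eta_n,\eta_j)$. These two events, the position of the block and the entries outside it are all $\mathcal G_{j-1}$-measurable. Hence $\eta^{(j)}$ and $\eta^{(j-1)}$ have the same law.
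\end{proof}

A process on $[0,T]$ starting from $0$ has \emph{$\bF$-exchangeable increments} if, for every $n$, its increments over the grid $t_j=jT/n$ are $(\mathcal F_{t_j})$-exchangeable. Examples are $\bF$-L\'evy processes and the Brownian bridge in its own filtration.

We finally recall the Wiener--Hopf factorization; see Bertoin \cite[Chapter VI]{Bertoin} and Sato \cite[Section 45]{Sato}. For a process $\xi$ write $\overline\xi_t:=\sup_{0\le s\le t}\xi_s$. Let $e_q$ be an independent exponential time with rate $q>0$.

\begin{lemma}\label{WH}
Let $\xi$ be a L\'evy process with $\bE e^{i\theta\xi_t}=e^{-t\Psi(\theta)}$. Then $\overline\xi_{e_q}$ and $\xi_{e_q}-\overline\xi_{e_q}$ are independent, and the latter has the law of $\inf_{s\le e_q}\xi_s$. Their characteristic functions $\varphi_+$ and $\varphi_-$ satisfy $\varphi_+\varphi_-=q/(q+\Psi)$. The function $1/\varphi_+$ is continuous and $O(1+|\theta|)$ on the closed upper half-plane and holomorphic in its interior. The same holds for $1/\varphi_-$ in the lower half-plane.
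\end{lemma}
The last two assertions hold because $\beta\mapsto1/\varphi_\pm(\pm i\beta)$ are Laplace exponents of killed ladder height subordinators.

\section{Probability distribution of the controlled walk}

In this section $\eta$ is $(\mathcal G_j)$-exchangeable and $y\in\bR$. For a strategy $c$ put $Y^c_j:=y+\sum_{i\le j}c_i\eta_i$. The \emph{threshold strategy} is $c_j=\hs(Y^*_{j-1})$, where
\[
Y^*_0=y,\qquad Y^*_j=Y^*_{j-1}+\hs(Y^*_{j-1})\eta_j .
\]
For $u\in\bR^n$ and $0\le k\le n$, define the outcome of one switch after $k$ steps, and the best such outcome, by
\[
w_k(u):=y+\sigma_1\sum_{i\le k}u_i+\sigma_2\sum_{i>k}u_i,\qquad w^*(u):=\max_{0\le k\le n}w_k(u).
\]

\begin{theorem}\label{upperd}
For every strategy $c$, we have $Y^c_n\lst w^*(\eta)$.
\end{theorem}
\begin{proof}
Let $l_j:=\#\{i\le j:c_i=\sigma_1\}$ and $r_j:=n-(j-l_j)$. After $j$ steps the occupied cells are those numbered $i\le l_j$ and $i>r_j$. Therefore
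\[
Y^c_j=y+\sigma_1\sum_{i\le l_j}\eta^c_i+\sigma_2\sum_{i>r_j}\eta^c_i .
\]
Since $w_k(u)=y+\sigma_2\sum_{i\le n}u_i+(\sigma_1-\sigma_2)\sum_{i\le k}u_i$, this can be written as
\begin{equation}\label{key}
(\sigma_1-\sigma_2)\,Y^c_j=\sigma_1w_{l_j}(\eta^c)-\sigma_2w_{r_j}(\eta^c),\qquad 0\le j\le n.
\end{equation}
As $l_n=r_n$, we get $Y^c_n=w_{l_n}(\eta^c)\le w^*(\eta^c)$. Now apply Lemma \ref{rearr}.
\end{proof}

The threshold strategy need not select a maximizing index, but the index it selects can be identified. Define
\[
K(u):=\begin{cases}
\min\{k:\ \sigma_1w_k(u)>\sigma_2w^*(u)\},& w^*(u)>0,\\
\max\{k:\ \sigma_2w_k(u)\ge\sigma_1w^*(u)\},& w^*(u)\le0.
\end{cases}
\]
In each case the set contains every maximizing index, because $\sigma_1>\sigma_2$.

\begin{theorem}\label{lawd}
The random variable $Y^*_n$ has the law of $w_{K(\eta)}(\eta)$.
\end{theorem}
\begin{proof}
Let $c$ be the threshold strategy, and evaluate $w_k$, $w^*$ and $K$ at $\eta^c$. By Lemma \ref{rearr} and \eqref{key}, it suffices to prove that $l_n=K$. By \eqref{key}, the pair $(l,r)$ starts at $(0,n)$ and moves as follows until $l=r$:
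\[
l\to l+1\quad\text{if }\sigma_1w_l\le\sigma_2w_r,\qquad\qquad r\to r-1\quad\text{if }\sigma_1w_l>\sigma_2w_r.
\]
Fix an index $m$ with $w_m=w^*$.

Suppose that $w^*>0$, so that $K\le m$. When $l=K$ we have $\sigma_1w_l>\sigma_2w^*\ge\sigma_2w_r$, so $l$ does not move. Thus $l_n\le K$. When $l<K$ and $r=m$ we have $\sigma_1w_l\le\sigma_2w^*=\sigma_2w_r$, so $r$ does not move. Hence $l_n<K$ would imply $r_n\ge m\ge K>l_n$, which is impossible.

Suppose that $w^*\le0$, so that $K\ge m$. When $r=K$ we have $\sigma_2w_r\ge\sigma_1w^*\ge\sigma_1w_l$, so $r$ does not move. Thus $r_n\ge K$. When $r>K$ and $l=m$ we have $\sigma_2w_r<\sigma_1w^*=\sigma_1w_l$, so $l$ does not move. Hence $r_n>K$ would imply $l_n\le m\le K<r_n$, which is again impossible.
\end{proof}

By the definition of $K$ we have $\chi(w^*)\le w_K\le w^*$. Together with \eqref{signs}, the two theorems give the following result.

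\begin{corollary}\label{optd}
For every $(\mathcal G_j)$-exchangeable sequence $\eta$ and every $y\in\bR$,
\begin{equation}\label{sandd}
\chi(w^*(\eta))\lst Y^*_n\lst w^*(\eta),
\end{equation}
and
\[
\max_c\bP(Y^c_n\ge0)=\bP(Y^*_n\ge0)=\bP(w^*(\eta)\ge0).
\]
\end{corollary}

\begin{remark}\rm
Away from $0$, no other choice of stake is optimal for all laws. If $y>0$ and $\eta_j\equiv-y/(n\sigma_2)$, success requires $\sigma_2$ at every step. If $y<0$ and $\eta_j\equiv-y/(n\sigma_1)$, it requires $\sigma_1$ at every step.
\end{remark}

\section{The state process in continuous time}

Let $\xi$ be a semimartingale with $\bF$-exchangeable increments. For a predictable process $\sigma$ with values in $\{\sigma_1,\sigma_2\}$, put
\[
Y^\sigma_t:=y+\int_0^t\sigma_s\,\dd\xi_s,\qquad W_t:=y+\sigma_2\xi_t+(\sigma_1-\sigma_2)\overline\xi_t .
\]
For $s>0$, let $[s]_n$ be the largest grid point $jT/n$ strictly below $s$. The threshold strategy on the grid produces the process
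\[
Y^n_t=y+\int_0^t\hs\big(Y^n_{[s]_n}\big)\,\dd\xi_s .
\]
At a grid point $t$, define $W^n_t$ like $W_t$, with the supremum restricted to the grid. Then $W^n_t$ is the variable $w^*$ of Section 3 for the increments of $\xi$ up to $t$. We have $W^n_T\le W_T$, and $W^n_T\to W_T$ by right-continuity.

\begin{theorem}\label{upperc}
For every such $\sigma$ we have $Y^\sigma_T\lst W_T$. Moreover,
\[
\liminf_{n\to\infty}\bP(Y^n_T\ge0)\ge\bP(W_T>0).
\]
\end{theorem}
\begin{proof}
Identify $\sigma$ with the predictable set $H=\{\sigma=\sigma_1\}\subset(0,T]\times\Omega$. Let $\mathcal M$ be the class of those $H$ for which $Y^\sigma_T\lst W_T$. By dominated convergence for stochastic integrals, $\mathcal M$ is a monotone class. By Theorem \ref{upperd}, it contains all sets $\bigcup_j(t_{j-1},t_j]\times A_j$ with $t_j=jT2^{-m}$, $A_j\in\mathcal F_{t_{j-1}}$ and $m\ge0$. These sets form an algebra which generates the predictable $\sigma$-field, so the first assertion follows. The second holds because $\bP(Y^n_T\ge0)=\bP(W^n_T\ge0)$ by Corollary \ref{optd}.
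\end{proof}

For the rest of this section $\xi$ is a L\'evy process, and the grid is continued beyond $T$. We consider the equation
\begin{equation}\label{sde}
Y_t=y+\int_0^t\hs(Y_{s-})\,\dd\xi_s,\qquad t\ge0 .
\end{equation}
A \emph{weak solution} is an adapted solution on some filtered space on which the driving process is a L\'evy process with the law of $\xi$. Lemma \ref{WH} gives
\begin{equation}\label{Weq}
W_{e_q}=y+\sigma_1\overline\xi_{e_q}+\sigma_2(\xi_{e_q}-\overline\xi_{e_q}),\qquad
\bE e^{i\theta W_{e_q}}=e^{i\theta y}\varphi_+(\sigma_1\theta)\varphi_-(\sigma_2\theta).
\end{equation}
Call $\xi$ \emph{elementary with drift $d$} if $\xi_t-dt$ is a compound Poisson process, possibly zero. In that case \eqref{sde} has a solution adapted to $\xi$. Indeed, between jumps we follow the piecewise linear solution of $\dot z=d\,\hs(z)$, which crosses $0$ without stopping if $d\ne0$.

\begin{lemma}\label{atoms}
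If $\xi$ is not elementary, then $W_t$ has no atoms for any $t>0$. If $\xi$ is elementary with drift $d\neq0$, then $\bP(W_t=0)=0$ for almost every $t$.
\end{lemma}
\begin{proof}
Adding to $\xi$ a nondecreasing path $g$ with $g_0=0$ increases $W_t$ by at least $\sigma_2g_t$. Suppose that $\xi$ has a nonzero Gaussian part $B$. Given $\xi-B$ and the bridge $(B_s-sB_t/t)_{s\le t}$, the variable $W_t$ is a strictly increasing function of the independent Gaussian variable $B_t$. So it has no atoms.

Suppose next that the L\'evy measure of $(0,\infty)$ is infinite. Generate the jumps larger than $\varepsilon$ on $[0,t]$ by taking a Poisson process of twice their intensity and retaining each of its $N$ points with probability $1/2$. Given these points and the rest of $\xi$, the variable $W_t$ is a strictly increasing function of the retained set. The sets giving any prescribed value of $W_t$ thus form an antichain. By Sperner's theorem, their conditional probability is at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}$. As $\varepsilon\to0$ we have $N\to\infty$ in probability, so there are no atoms. If the L\'evy measure of $(-\infty,0)$ is infinite, the same argument applies with a strictly decreasing function.

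Finally, if $\xi$ is elementary with $d\ne0$, it spends zero time at every level, so $\xi_{e_q}$ has no atoms. Then one of the two independent variables in Lemma \ref{WH} has no atoms, and $\bP(W_{e_q}=0)=0$ by \eqref{Weq}.
\end{proof}

The next lemma uses the factorization method of Kemperman \cite{Kemperman}.

\begin{lemma}\label{marg}
The law of $Y_t$ is the same for all weak solutions of \eqref{sde}.
\end{lemma}
\begin{proof}
By It\^o's formula, for each $\theta\in\bR$ the process
\begin{equation}\label{mart}
e^{i\theta Y_t}+\int_0^t\Psi\big(\theta\hs(Y_s)\big)e^{i\theta Y_s}\,\dd s
\end{equation}
is a local martingale. It is bounded on bounded time intervals, so it is a martingale. Put
\[
U_+(\theta):=\bE[e^{i\theta Y_{e_q}};Y_{e_q}>0],\qquad U_-(\theta):=\bE[e^{i\theta Y_{e_q}};Y_{e_q}\le0],
\]
and define $G_\pm$ in the same way from $W_{e_q}$. Taking expectations in \eqref{mart} and integrating against $qe^{-qt}\dd t$ gives
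\[
\frac{q+\Psi(\sigma_2\theta)}{q}\,U_+(\theta)+\frac{q+\Psi(\sigma_1\theta)}{q}\,U_-(\theta)=e^{i\theta y}.
\]
Multiply by $\varphi_+(\sigma_1\theta)\varphi_-(\sigma_2\theta)$ and use Lemma \ref{WH} and \eqref{Weq} to get
\[
\frac{\varphi_+(\sigma_1\theta)}{\varphi_+(\sigma_2\theta)}\,U_+(\theta)-G_+(\theta)
=G_-(\theta)-\frac{\varphi_-(\sigma_2\theta)}{\varphi_-(\sigma_1\theta)}\,U_-(\theta),\qquad\theta\in\bR .
\]
The left side extends to the upper half-plane and the right side to the lower half-plane. By Morera's theorem they define an entire function. It is $O(1+|\theta|)$, hence a polynomial. At $\theta=i\beta$ with $\beta>0$, the ratio on the left lies in $(0,1]$, while $U_+(i\beta)$ and $G_+(i\beta)$ tend to $0$ as $\beta\to\infty$. So the polynomial is zero.

This determines $U_++U_-$ for every $q>0$. It therefore determines the bounded right-continuous function $t\mapsto\bE e^{i\theta Y_t}$.
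\end{proof}

\begin{theorem}\label{levy}
For every L\'evy process $\xi$ and every $y\in\bR$, equation \eqref{sde} has a weak solution. Every weak solution satisfies
\begin{equation}\label{sandc}
\chi(W_T)\lst Y_T\lst W_T .
\end{equation}
In particular, $\bP(Y_T\ge0)=\bP(W_T\ge0)$.
\end{theorem}
\begin{proof}
By Lemma \ref{marg} and \eqref{signs}, it suffices to construct one solution satisfying \eqref{sandc}. If $\xi$ is elementary with drift $0$, the pathwise solution agrees with $Y^n$ on $[0,T]$ as soon as each grid interval there contains at most one jump. Then \eqref{sandc} follows from \eqref{sandd}. We exclude this case from now on.

Decompose $\xi$ into a linear drift, a square integrable L\'evy martingale and a compound Poisson process. For a bounded stopping time $\tau$, the increment $Y^n_{\tau+\delta}-Y^n_\tau$ splits accordingly into three terms. The first is bounded by $C\delta$, the second has second moment at most $C\delta$, and the third is nonzero with probability at most $C\delta$. Here $C$ does not depend on $n$ or $\tau$. The same decomposition and Doob's inequality show that $\sup_{s\le t}|Y^n_s|$ is tight for each $t$. By Aldous' criterion \cite[Theorem VI.4.5]{JS}, a subsequence of $(Y^n)$ converges in law in the Skorokhod space to a process $Y$. By Skorokhod's representation we may take the convergence to be almost sure.

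Let $t>0$ be such that $\bP(Y_t\ne Y_{t-})=0$, which excludes only countably many times. Then $Y^n_{[t]_n}\to Y_t$ almost surely, and $W^n_{[t]_n}\to W_t$ in law. Hence \eqref{sandd} gives $\chi(W_t)\lst Y_t\lst W_t$. By right-continuity this holds for every $t$.

It remains to show that $Y$ solves \eqref{sde}. By \eqref{signs} and Lemma \ref{atoms},
\[
\bP(Y_t=0)=\bP(W_t=0)=0\quad\text{for almost every }t.
\]
Consequently $\hs(Y^n_{[s]_n})\to\hs(Y_s)$ for almost every $(s,\omega)$. By bounded convergence, the martingale property of
\[
e^{i\theta Y^n_t}+\int_0^t\Psi\big(\theta\hs(Y^n_{[s]_n})\big)e^{i\theta Y^n_s}\,\dd s
\]
passes to the limit. So \eqref{mart} is a martingale in the filtration of $Y$, for every $\theta$. By \cite[Theorem II.2.42]{JS}, $Y$ is a semimartingale whose differential characteristics at time $s$ are the L\'evy triplet of $c\,\xi$ evaluated at $c=\hs(Y_{s-})$. Thus $\xi'_t:=\int_0^t\hs(Y_{s-})^{-1}\dd Y_s$ has the same deterministic characteristics as $\xi$. By \cite[Corollary II.4.19]{JS}, $\xi'$ is a L\'evy process in that filtration with the law of $\xi$. Finally, $Y_t=y+\int_0^t\hs(Y_{s-})\,\dd\xi'_s$.
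\end{proof}

\section{Examples}

We now evaluate the success probability in several cases.

\medskip
{\it Example} 5.1. Let $\eta$ be a uniformly shuffled deck of $m$ cards marked $+1$ and $m$ cards marked $-1$. Then $w^*(\eta)=y+(\sigma_1-\sigma_2)\max_k\sum_{i\le k}\eta_i$. For $y\le0$, Corollary \ref{optd} and the reflection principle give
\[
\max_c\bP(Y^c_{2m}\ge0)=\binom{2m}{m+j}\Big/\binom{2m}{m},\qquad j=\Big\lceil\frac{-y}{\sigma_1-\sigma_2}\Big\rceil .
\]
The maximum is over strategies that may use every card seen so far. It is attained by one that uses only the sign of the current fortune.

Similarly, let $\xi$ be a Brownian bridge from $0$ to $b$ on $[0,T]$. Then $\bP(\overline\xi_T\ge h)=e^{-2h(h-b)/T}$ for $h\ge\max(0,b)$. Hence
\[
\bP(W_T\ge0)=\exp\Big(-\frac{2(y+\sigma_1b)(y+\sigma_2b)}{(\sigma_1-\sigma_2)^2T}\Big)
\]
if $y+\sigma_1b$ and $y+\sigma_2b$ are both negative, and $\bP(W_T\ge0)=1$ otherwise.

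\medskip
{\it Example} 5.2. Let $\xi$ be a L\'evy process with no negative jumps and non-monotone paths. This covers prey that arrive in lumps against a steady metabolic cost. Put $\kappa(\beta):=\log\bE e^{-\beta\xi_1}$ and $\rho:=\sigma_1/\sigma_2$, and let $\Phi=\Phi(q)$ be the positive root of $\kappa=q$. By \cite[Chapter VII]{Bertoin}, $\overline\xi_{e_q}-\xi_{e_q}$ is exponential with rate $\Phi$, and
\[
\bE e^{-\beta\overline\xi_{e_q}}=\frac{q(\Phi-\beta)}{\Phi\,(q-\kappa(\beta))}.
\]
For $y\ge0$, \eqref{Weq} gives $\bP(W_{e_q}<0)=e^{-\Phi y/\sigma_2}\,\bE e^{-\rho\Phi\overline\xi_{e_q}}$, that is,
\begin{equation}\label{sp}
\int_0^\infty e^{-qT}\bP(W_T<0)\,\dd T=\frac{(\rho-1)\,e^{-\Phi y/\sigma_2}}{\kappa(\rho\Phi)-q}.
\end{equation}
In the stable case $\kappa(\beta)=\beta^\gamma$ with $1<\gamma\le2$, the denominator is $(\rho^\gamma-1)q$. Inverting,
\[
\bP(W_T\ge0)=1-\frac{\rho-1}{\rho^\gamma-1}\,\bP\Big(\inf_{t\le T}\xi_t\le-\frac{y}{\sigma_2}\Big),\qquad y\ge0 .
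\]
For $\gamma=2$ and $y=0$ this is the value $\sigma_1/(\sigma_1+\sigma_2)$ known for oscillating Brownian motion \cite{Keilson}.

\medskip
{\it Example} 5.3. Let $\xi_t=\lambda t+B_t$, where $B$ is a standard Brownian motion. Put
\[
R:=\sqrt{2q+\lambda^2},\qquad k:=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2},\qquad z:=\frac{y}{\hs(y)},
\]
and let $\mathcal N$ be the standard normal distribution function. The variables $\overline\xi_{e_q}$ and $\overline\xi_{e_q}-\xi_{e_q}$ are exponential with rates $R-\lambda$ and $R+\lambda$. So \eqref{Weq} gives
\begin{align*}
\frac1q\bP(W_{e_q}\ge0)&=\frac{e^{(R-\lambda)z}}{R}\Big(\frac1{R-\lambda}+\frac{k}{R+k\lambda}\Big),\qquad y\le0,\\
\frac1q\bP(W_{e_q}<0)&=\frac{e^{-(R+\lambda)z}}{R}\Big(\frac1{R+\lambda}-\frac{k}{R+k\lambda}\Big),\qquad y>0.
\end{align*}
For $v\ge0$ and $|c|\le|\lambda|$, the function $e^{-Rv}/(R(R+c))$ is the Laplace transform in $T$ of $e^{cv+(c^2-\lambda^2)T/2}\mathcal N(-(v+cT)/\sqrt T)$. Therefore, for every $y$,
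\begin{equation}\label{bm}
\bP(W_T\ge0)=\mathcal N\Big(\frac{z+\lambda T}{\sqrt T}\Big)
+k\,e^{-\lambda z+k\lambda|z|-(1-k^2)\lambda^2T/2}\,\mathcal N\Big(-\frac{|z|+k\lambda T}{\sqrt T}\Big).
\end{equation}
With $\lambda$ and $y$ as in \eqref{change} below, this evaluates the integral for the value function in \cite[Theorem 6.1]{CWZ}.

\section{The control problem}

We return to the system \eqref{state}. An admissible control is an $\bF$-predictable process with values in $\{\sigma_1,\sigma_2\}$, and the value function is
\[
V(x):=\sup_\sigma\bP(X^\sigma_T\ge a).
\]
Recall $\alpha$ from \eqref{rule} and $\overline X_T$ from \eqref{prophet}. Let $\sigma^n$ be the control that applies the rule \eqref{rule} at the times $jT/n$ and keeps its choice until the next such time.

\begin{theorem}\label{main}
Let $\mu_1,\mu_2\in\bR$ and $\sigma_1>\sigma_2>0$.
\begin{itemize}
\item[\rm(i)] Let $Z$ be a semimartingale with $\bF$-exchangeable increments. Then $\sigma^n$ is optimal among the controls whose decisions are taken at the times $jT/n$, and
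\[
\bP(\overline X_T>a)\le\liminf_{n\to\infty}\bP(X_T^{\sigma^n}\ge a)\le V(x)\le\bP(\overline X_T\ge a).
\]
In particular, $V(x)=\bP(\overline X_T\ge a)$ for all but countably many $x$.
\item[\rm(ii)] Let $Z$ be an $\bF$-L\'evy process. Then $V(x)=\bP(\overline X_T\ge a)$ for every $x$. The equation
\begin{equation}\label{opt}
\dd X^*_t=\mu(\sigma^*_t)\,\dd t+\sigma^*_t\,\dd Z_t,\qquad
\sigma^*_t=\hs\big(X^*_{t-}-a-\alpha(T-t)\big),\qquad X^*_0=x,
\end{equation}
has a weak solution on $[0,\infty)$, and every such solution satisfies $\bP(X^*_T\ge a)=V(x)$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the linear change of variables from \cite{McNamara,CWZ}. Put
\begin{equation}\label{change}
\lambda:=\frac{\mu_1-\mu_2}{\sigma_1-\sigma_2},\qquad \xi_t:=\lambda t+Z_t,\qquad y:=x-a-\alpha T.
\end{equation}
Then $\mu_i+\alpha=\lambda\sigma_i$ for $i=1,2$. Hence
\[
X^\sigma_t-a-\alpha(T-t)=Y^\sigma_t,\qquad \overline X_T-a=W_T.
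\]
The control $\sigma^n$ corresponds to $Y^n$, and \eqref{opt} becomes \eqref{sde}. Part (i) now follows from Corollary \ref{optd} and Theorem \ref{upperc}, since the law of $\overline X_T-x$ has at most countably many atoms.

For (ii), Theorem \ref{levy} gives a weak solution and shows that every weak solution succeeds with probability $\bP(W_T\ge0)$. It remains to check that this is the value on the given space. If $\xi$ is not elementary, this follows from (i) and Lemma \ref{atoms}. If $\xi$ is elementary, \eqref{sde} has a solution adapted to $\bF$, and that solution attains the upper bound in (i).
\end{proof}

\begin{remark}\rm
A forager who follows \eqref{rule} does as well as one who is told the law of the L\'evy process $Z$, so there is nothing to gain from learning that law. The identity with the prophet is an identity of probabilities: the two need not succeed on the same noise paths. We make no claim that \eqref{opt} has a strong solution for general $Z$.
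\end{remark}

We finish by showing that three features of the model are needed for a rule that is optimal under every noise law. All three statements are in discrete time with independent, identically distributed $\eta_j$. The first concerns the reward.

\begin{proposition}
Let $g$ be bounded, nondecreasing and nonconstant. Suppose that for each $y$ one stake $c\in\{\sigma_1,\sigma_2\}$ maximizes $\bE g(y+c\eta_1)$ for all laws of $\eta_1$. Then there is an $a\in\bR$ such that $g$ is constant on $(-\infty,a)$ and on $(a,\infty)$.
\end{proposition}
\begin{proof}
Take $\eta_1\equiv u$. If $\sigma_2$ is optimal at $y$, monotonicity forces $g(y+\sigma_2u)=g(y+\sigma_1u)$ for all $u>0$. So $g$ is constant on $(y,\infty)$. If $\sigma_1$ is optimal at $y$, then taking $u<0$ shows that $g$ is constant on $(-\infty,y)$. Let $a$ be the infimum of those $y$ for which $g$ is constant on $(y,\infty)$. Then $g$ is constant on each side of $a$, and $a$ is finite because $g$ is nonconstant.
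\end{proof}

The second concerns the number of options.

\begin{proposition}
Let the stakes range over a finite set of at least three positive numbers, and let $n=2$ and $y=0$. Then no first stake maximizes $\bP(Y^c_2\ge0)$ for all laws of $\eta_1$.
\end{proposition}
\begin{proof}
Let $\sigma_1$ and $\sigma_2$ be the largest and the smallest stake. Let $\eta_1$ take the values $1$ and $-v<0$ with probability $1/2$ each. At the last step it is best to stake $\sigma_2$ after a gain and $\sigma_1$ after a loss. With first stake $c$, the best success probability is therefore
\[
\tfrac14\big(1+\one_{\{c\ge\sigma_2v\}}+\one_{\{cv\le\sigma_1\}}\big).
\]
For $1<v<\sigma_1/\sigma_2$, both extreme stakes give $1/2$. Every intermediate stake gives $3/4$ when $v$ is close to $1$, and $1/4$ when $v$ is close to $\sigma_1/\sigma_2$.
\end{proof}

The third concerns the relation between the gains of the two options.

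\begin{proposition}
Let $f:\bR\to\bR$ be continuous and strictly increasing. At step $j$, let option 1 pay $f(\eta_j)$ and option 2 pay $\eta_j$. Suppose that using option 1 exactly when the fortune is nonpositive maximizes the probability of a nonnegative final fortune, for every horizon, every initial fortune and every atomless law of $\eta_1$. Then $f(u)=\rho u$ for some $\rho\ge1$.
\end{proposition}
\begin{proof}
Fix an atomless law. Let $F_1,F_2$ be the laws of the two gains, and let $S^{(1)},S^{(2)}$ be the corresponding random walks. The value $v_{n-1}$ with $n-1$ steps left is monotone and each $F_i$ is atomless, so $y\mapsto\int v_{n-1}(y+u)F_i(\dd u)$ is continuous. Since option 1 is optimal for $y\le0$ and option 2 for $y>0$, both are optimal at $0$.

Let $Y$ and $\widetilde Y$ start at $0$ and use option 1 exactly on $(-\infty,0]$ and on $(-\infty,0)$, respectively. Almost surely neither returns to $0$. Hence $\bP(Y_n>0)=\bP(\widetilde Y_n\ge0)$ for $n\ge1$. If $N$ is independent with $\bP(N=n)=(1-s)s^n$, $n\ge0$, where $0<s<1$, then
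\begin{equation}\label{indiff}
\bP(\widetilde Y_N\ge0)-\bP(Y_N>0)=1-s .
\end{equation}

We compute the left side by the method of \cite{Kemperman}. Write $\hat F_i$ for the characteristic function of $F_i$. By \cite[Section XVIII.3]{Feller}, $(1-s)/(1-s\hat F_i)=\varphi_i^+\varphi_i^-$, where
\[
\varphi_i^\pm(\theta)=\exp\sum_{n\ge1}\frac{s^n}{n}\,\bE\big[e^{i\theta S^{(i)}_n}-1;\ \pm S^{(i)}_n>0\big].
\]
Put $U_+=\bE[e^{i\theta Y_N};Y_N>0]$ and $U_-=\bE[e^{i\theta Y_N};Y_N\le0]$. The Markov property gives $(1-s\hat F_2)U_++(1-s\hat F_1)U_-=1-s$, that is,
\[
\frac{\varphi_1^+}{\varphi_2^+}\,U_++\frac{\varphi_2^-}{\varphi_1^-}\,U_-=\varphi_1^+\varphi_2^- .
\]
The two ratios are Fourier transforms of finite signed measures of total mass one, carried by $[0,\infty)$ and $(-\infty,0]$ respectively. So the two terms on the left correspond to measures on $(0,\infty)$ and on $(-\infty,0]$. If $\pi$ is the law with characteristic function $\varphi_1^+\varphi_2^-$, it follows that $\bP(Y_N>0)=\pi((0,\infty))$. In the same way, $\bP(\widetilde Y_N\ge0)=\pi([0,\infty))$. The law $\pi$ is compound Poisson with atomless jumps, so \eqref{indiff} reads
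\[
\exp\Big(-\sum_{n\ge1}\frac{s^n}{n}\big[\bP(S_n^{(1)}>0)+\bP(S_n^{(2)}<0)\big]\Big)=\pi(\{0\})=1-s.
\]
Comparing coefficients gives $\bP(S^{(1)}_n>0)=\bP(S^{(2)}_n>0)$ for all $n$.

Take $n=3$. The symmetric function
\[
h(u_1,u_2,u_3):=\one_{\{f(u_1)+f(u_2)+f(u_3)>0\}}-\one_{\{u_1+u_2+u_3>0\}}
\]
has integral zero under $F^{\otimes3}$ for every atomless law $F$. Apply this to mixtures of three uniform laws and extract the coefficient of the product of the three weights. This shows that $h$ has integral zero over every box, so $h=0$ almost everywhere. If $u_1+u_2+u_3=0$ and $f(u_1)+f(u_2)+f(u_3)\ne0$, then $h\ne0$ on a nonempty open set near that point. Hence $f(u)+f(v)+f(-u-v)=0$ for all $u,v$. So $f$ is additive and, being continuous and strictly increasing, equals $\rho u$ with $\rho>0$. The one-step problem with Gaussian $\eta_1$ and $y>0$ gives $\rho\ge1$.
\end{proof}

\begin{thebibliography}{99}
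\bibitem{Bertoin93} J. Bertoin, Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes, {\it Stochastic Process. Appl.} 47 (1993), 17--35.
\bibitem{Bertoin} J. Bertoin, {\it L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{CEZ} Z. Chen, L. G. Epstein and G. Zhang, A central limit theorem, loss aversion and multi-armed bandits, {\it J. Econom. Theory} 209 (2023), 105645.
\bibitem{CWZ} Z. Chen, P. Wu and X. Zhou, Optimal state equation for the control of a diffusion with two distinct dynamics, arXiv:2404.07618.
\bibitem{Feller} W. Feller, {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{IW} P. Imkeller and N. Willrich, Solutions of martingale problems for L\'evy-type operators and stochastic differential equations driven by L\'evy processes with discontinuous coefficients, arXiv:1208.1665.
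\bibitem{JS} J. Jacod and A. N. Shiryaev, {\it Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{JLZ} L. Ji, C. Li and X. Zhou, Threshold diffusions, arXiv:2508.17812.
\bibitem{Kallenberg} O. Kallenberg, Spreading and predictable sampling in exchangeable sequences and processes, {\it Ann. Probab.} 16 (1988), 508--534.
\bibitem{Keilson} J. Keilson and J. A. Wellner, Oscillating Brownian motion, {\it J. Appl. Probab.} 15 (1978), 300--310.
\bibitem{Kemperman} J. H. B. Kemperman, The oscillating random walk, {\it Stochastic Process. Appl.} 2 (1974), 1--29.
\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes, {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.
\bibitem{McNamara2} J. M. McNamara, Optimal control of the diffusion coefficient of a simple diffusion process, {\it Math. Oper. Res.} 8 (1983), 373--380.
\bibitem{McNamara} J. M. McNamara, Control of a diffusion by switching between two drift-diffusion coefficient pairs, {\it SIAM J. Control Optim.} 22 (1984), 87--94.
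\bibitem{Miao} L. Miao, Optimal control of scalar diffusions with finite action sets, arXiv:2610.37344.
\bibitem{Sato} K. Sato, {\it L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{Vysotsky} V. Vysotsky, Stationary switching random walks, arXiv:2403.04620.
\bibitem{ZW} J. Zhou and L. Wu, The distribution of refracted L\'evy processes with jumps having rational Laplace transforms, {\it J. Appl. Probab.} 54 (2017), 1167--1192.
\end{thebibliography}

\end{document}
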